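# When Are Nearly Uncorrelated Components Principal? Two Thresholds for the Correlation Tolerance in Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthonormal loading vectors whose components are uncorrelated and explain the largest possible variance are those of principal component analysis (PCA). The sparse PCA formulation of Lu and Zhang allows the covariance of any two of its $r$ components to be as large as $\Delta$. We ask how large $\Delta$ can be before the components stop resembling the principal ones, and we find two thresholds. For eigenvalues with equal gaps $\gamma$, all loading vectors must stay close to eigenvectors up to $\Delta=(1+o(1))\gamma/\log r$, and no further. Almost all of them must stay close up to the order $\gamma/\sqrt{\log r}$. Beyond that order, almost all can be nearly orthogonal to every eigenvector, although every variance is nearly correct. We locate the first threshold for every simple spectrum. The second comes from new perturbation bounds that require no smallness of $\Delta$. Finally, we determine within an absolute factor the first tolerance at which Robinson's condition fails for this formulation, which settles a question left open by Lu and Zhang.

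## 1 Introduction

Principal components have orthogonal loading vectors, are uncorrelated, and explain as much variance as possible. Their loadings are usually dense, and it is common to rotate or modify them to obtain sparse ones. This generally sacrifices orthogonality or uncorrelatedness [12], and recent software treats the two requirements as alternatives [4]. Lu and Zhang [13] keep the first and relax the second. For a $p\times p$ covariance matrix $\Sigma$, with a common penalty and a common tolerance, their problem is

$$
\max_{V\in\Re^{p\times r}}\ \mathrm{Tr}(V^T\Sigma V)-\rho\sum_{i,j}|V_{ij}|\quad\text{s.t.}\quad |V_i^T\Sigma V_j|\le\Delta\ \ (i\ne j),\quad V^TV=I. \tag{1}
$$

They prove that (1) returns the leading eigenvectors when $\rho=\Delta=0$ [13, Proposition 2.2], and they interpret its solutions for small parameters as approximate eigenvectors. How small must $\Delta$ be for this to be true?

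The classical answer is pessimistic. If the leading eigenvalues are at least $\gamma$ apart, the inequalities of Davis and Kahan [5] and of Hoffman and Wielandt [9] require $\Delta\ll\gamma/\sqrt r$. The $l_\infty$ eigenvector bounds in [2, 7] concern a different setting, in which the error is measured entrywise and the signal has low rank or the noise is random.

The closest results known to us are those of Jirak and Wahl [11] and Mityagin and Siegl [15]. They bound the entries of a perturbation in the unperturbed eigenbasis and require a sum of inverse gaps to be small. If the *variances* $V_i^T\Sigma V_i$ were known to be $\gamma$ apart, [11, Theorem 2] would cover $\Delta\le c\gamma/\log r$. In (1), however, only the eigenvalues are given, and the variances may coincide. Moreover, for equal gaps these eigenvector bounds do not apply above the order $\gamma/\log r$.

In this paper we answer the question using only the spectrum of $\Sigma$. For $\rho=0$, equal gaps $\gamma$ and $r\to\infty$, the optimal solutions of (1) behave as follows.

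| Tolerance | Loading vectors |
|---|---|
| $\Delta\le(1-\eta)\gamma/\log r$, with $\eta>0$ fixed | All approach their eigenvectors. |
| $\gamma/\log r\le\Delta\ll\gamma/\sqrt{\log r}$ | Some can be at least $45^\circ$ from every eigenvector, but almost all approach their eigenvectors. |
| $\Delta\gg\gamma/\sqrt{\log r}$ | Almost all can be asymptotically orthogonal to every eigenvector. |

More precisely, a typical loading vector is spread over $O(1+\Delta^2\gamma^{-2}\log r)$ eigenvectors, and this order is attained for all $\Delta\le\gamma$. Related estimates decide when Robinson's condition holds on the whole feasible set of (1). This condition is the hypothesis of the stationarity theorem for the augmented Lagrangian method of [13].

Section 2 restates the question for a single symmetric matrix, and Section 3 establishes the two thresholds. Section 4 treats Robinson's condition. Section 5 lists what remains open.

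### 1.1 Notation

The $i$th column of $V$ is $V_i$. For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the $l_2$ and $l_1$ norms. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. We write $[A,B]=AB-BA$ and $A\bullet B=\mathrm{Tr}(AB^T)$, and $\lambda_j(A)$ is the $j$th largest eigenvalue of $A$. The all-ones vector is $\mathbf 1$, the imaginary unit is $\mathrm i$, and $\langle l\rangle=1+|l|$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Formulation of the question

In this section we fix the setting and collect the standard facts that we use.

Let $\Sigma$ have distinct eigenvalues $\lambda_1>\dots>\lambda_p$ and orthonormal eigenvectors $w_1,\dots,w_p$. Let $2\le r\le p$ and $\Delta>0$. We call $V$ a *$\Delta$-rotation* if it is feasible for (1) and its columns span the same space as $w_1,\dots,w_r$. By the equality case of Ky Fan's maximum principle, these are exactly the optimal solutions for $\rho=0$.

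For any feasible $V$ we write

$$
G=V^T\Sigma V=D+E,\qquad D=\mathrm{Diag}(d_1,\dots,d_r),\qquad E_{ii}=0,\quad |E_{ij}|\le\Delta,
$$

with the columns ordered so that $d_1\ge\dots\ge d_r$. For a $\Delta$-rotation, $G$ has eigenvalues $\lambda_1,\dots,\lambda_r$ and unit eigenvectors $V^Tw_j$. Conversely, every symmetric matrix with these eigenvalues and with off-diagonal entries bounded by $\Delta$ arises in this way, up to the order of the columns. Positive semidefiniteness plays no role, so we may shift, scale or negate $G$.

Our results are expressed through $\gamma=\min_{i<r}(\lambda_i-\lambda_{i+1})$ and the largest one-sided sum of inverse gaps,

$$
\kappa=\max_{i\le r}\ \max\Big\{\sum_{j<i}\frac1{\lambda_j-\lambda_i},\ \sum_{i<j\le r}\frac1{\lambda_i-\lambda_j}\Big\}. \tag{2}
$$

We always have $1\le\gamma\kappa\le1+\log r$. For equal gaps, $\gamma\kappa\ge\log r$.

The following lemma states Cauchy's interlacing theorem, an inequality of Mirsky [14], and the Rudin–Shapiro bound [16].

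**Lemma 2.1.** *Let $A$ and $B$ be symmetric $n\times n$ matrices.*

*(a) If $V\in\Re^{n\times m}$ and $V^TV=I$, then $\lambda_j(A)\ge\lambda_j(V^TAV)\ge\lambda_{j+n-m}(A)$ for $j\le m$.*

*(b) $\sum_j|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_*$.*

*(c) If $L$ is a power of two, there are signs $\sigma_1,\dots,\sigma_L$ with $|\sum_k\sigma_ke^{\mathrm ik\theta}|\le\sqrt{2L}$ for all real $\theta$.*

## 3 Thresholds for the correlation tolerance

Subsection 3.1 finds the tolerance at which the first loading vector can leave the eigenvectors. Subsection 3.2 controls a typical loading vector at every tolerance, and Subsection 3.3 gives a matching construction.

### 3.1 Threshold for all loading vectors

We need two lemmas. The first shows that the variances inherit the separation of the eigenvalues.

**Lemma 3.1.** *Suppose that $\gamma=1$ and $\tau:=1/\Delta-\kappa\ge8$. Then every $\Delta$-rotation satisfies $\max_i|d_i-\lambda_i|\le2/\tau$.*

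*Proof.* Suppose that the maximum is $h>0$ and is attained at $m$. After negating $G$ and reversing the indices if necessary, we have $d_m=\lambda_m+h$. By Lemma 2.1(a), the leading $m\times m$ block of $G$ has an eigenvalue at most $\lambda_m$. Hence some nonzero $x\in\Re^m$ satisfies $\sum_{j\le m}(d_j-\lambda_m)x_j^2\le\Delta\|x\|_1^2$. The Cauchy–Schwarz inequality then gives

$$
\frac1\Delta\le\frac1h+\sum_{j<m}\frac1{d_j-\lambda_m}. \tag{3}
$$

Put $\delta_j=\lambda_j-\lambda_m$ for $j<m$. Then $d_j-\lambda_m\ge\max\{h,\delta_j-h\}\ge\delta_j/2$. The $j$th term in (3) is therefore at most $1/\delta_j$ when $\delta_j\le h$, and at most $1/\delta_j+2h/\delta_j^2$ otherwise.

The numbers $\delta_j$ are at least $1$ and at least $1$ apart. With $a=\max\{h,1\}$, it follows that

$$
\sum_{\delta_j>h}\frac{2h}{\delta_j^2}\le2h\Big(\frac1{a^2}+\frac1a\Big)\le4.
$$

Thus $1/\Delta\le1/h+\kappa+4$, and so $h\le1/(\tau-4)\le2/\tau$. ∎

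The second lemma makes two components interchangeable without changing the spectrum.

**Lemma 3.2.** *There is a continuous path of symmetric matrices with eigenvalues $\lambda_1,\dots,\lambda_r$ and off-diagonal entries bounded by $1/\kappa$, which starts at a diagonal matrix and ends at a matrix commuting with the permutation matrix of a transposition.*

*Proof.* By negation, we may assume that $\kappa=\sum_{i<j\le r}(\lambda_i-\lambda_j)^{-1}$ for some $i$. Keep $\lambda_1,\dots,\lambda_{i-1}$ as a fixed diagonal block, and call the remaining eigenvalues $\mu_1>\dots>\mu_m$. Define

$$
\chi(x)=\prod_{j=1}^m(x-\mu_j),\qquad f_t=\sum_{k=0}^m t^k\chi^{(k)}.
$$

Then $f_t$ is monic of degree $m$, and $f_t-tf_t'=\chi$. Let $[0,t_*)$ be the largest interval of this form on which $f_t$ has distinct real zeros $a_1(t)>\dots>a_m(t)$. On this interval set

$$
G_t=\mathrm{Diag}(a(t))+t\mathbf 1\mathbf 1^T.
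$$

Its characteristic polynomial is $f_t(x)\big(1-t\sum_j(x-a_j)^{-1}\big)=\chi(x)$.

For $t>0$, the zeros of this expression interlace the $a_j$, so $\mu_1>a_1>\mu_2>\dots>\mu_m>a_m$. Evaluating at $\mu_1$ gives

$$
\frac1t=\sum_{j=1}^m\frac1{\mu_1-a_j}>\sum_{j=2}^m\frac1{\mu_1-\mu_j}=\kappa.
$$

Hence $t_*\le1/\kappa$. By continuity of zeros, the path extends to $t_*$. The zeros of $f_{t_*}$ are real, and they are not all distinct, since otherwise the interval could be enlarged. If $a_k(t_*)=a_{k+1}(t_*)$, then $G_{t_*}$ commutes with the transposition of $k$ and $k+1$. ∎

These lemmas locate the first threshold.

**Theorem 3.3.**

*(a) Suppose that $1/\Delta\ge\kappa+8/\gamma$, and put $\tilde\Delta=\Delta/(1-\kappa\Delta)$. Then every $\Delta$-rotation satisfies*

$$
|d_i-\lambda_i|\le2\tilde\Delta,\qquad |V_j^Tw_i|\le\frac{4\tilde\Delta}{|\lambda_i-\lambda_j|}\qquad(i,j\le r,\ i\ne j).
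$$

*In particular, $\sin\angle(V_j,w_j)\le8\tilde\Delta/\gamma$ for every $j$.*

*(b) If $1/\Delta\le\kappa$, some $\Delta$-rotation has two columns that each make an angle of at least $45^\circ$ with every eigenvector of $\Sigma$.*

*Proof.* For (a), scale so that $\gamma=1$, and put $\tau=1/\tilde\Delta\ge8$. Lemma 3.1 gives the first bound, and hence $|d_j-\lambda_j|\le1/4$ for all $j$.

Fix $i$. For $j\ne i$ put $\delta_j=|\lambda_j-\lambda_i|$ and $b_j=|d_j-\lambda_i|$. The number $d_j-\lambda_i$ is positive for $j<i$ and negative for $j>i$. Also $b_j\ge3\delta_j/4$ and $1/b_j\le1/\delta_j+1/(3\delta_j^2)$. Thus each of $\sum_{j<i}1/b_j$ and $\sum_{j>i}1/b_j$ is at most $s:=\kappa+1$.

Write the eigenvector $u=V^Tw_i$ as $x+u_ie_i+y$, where $x$ is supported on $j<i$ and $y$ on $j>i$. Multiply $(G-\lambda_iI)u=0$ by $(x-y)^T$. The terms coupling $x$ and $y$ cancel because $E$ is symmetric, and we obtain

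$$
\sum_{j\ne i}b_ju_j^2+x^TEx-y^TEy=-u_i(x-y)^TEe_i.
$$

Applying the Cauchy–Schwarz inequality on each side of $i$ gives

$$
(1/s-\Delta)\big(\|x\|_1^2+\|y\|_1^2\big)\le\Delta\big(\|x\|_1+\|y\|_1\big).
$$

Therefore $\|x\|_1+\|y\|_1\le2\Delta s/(1-\Delta s)$, and so $\|u\|_1\le2/(1-\Delta s)$. Row $j$ of the eigenvalue equation now yields

$$
|u_j|\le\frac{\Delta\|u\|_1}{b_j}\le\frac{8}{3(\tau-1)\delta_j}\le\frac4{\tau\delta_j}.
$$

The bound on the angle follows from $\sum_{i\ne j}(i-j)^{-2}<4$.

For (b), take the endpoint in Lemma 3.2. It has simple eigenvalues and commutes with the transposition of some $k$ and $l$. Every unit eigenvector $u$ therefore satisfies $|u_k|=|u_l|\le1/\sqrt2$. ∎

**Remark 3.4.** For every simple spectrum, the least tolerance $\Delta_c$ at which some column can be $45^\circ$ from all eigenvectors thus satisfies

$$
\kappa\le1/\Delta_c\le\kappa+12/\gamma.
$$

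Inequality (3) is a form of [11, Proposition 1], and [11] also tests its bounds on rank-one perturbations. The logarithmic resonance of a constant interaction goes back to Cooper [3]. What is new here is that the diagonal is unknown, the example has a prescribed spectrum, and the two bounds have the same leading constant.

### 3.2 Bounds for a typical loading vector

Above $1/\kappa$ we can no longer control every column. We instead remove the entries of $E$ one dyadic scale of $|d_i-d_j|$ at a time. This order of elimination is familiar from similarity renormalization [8]. The main point is that each scale costs only $O(r\Delta^2/\gamma)$ in trace norm, and that its error need not be carried to the next scale.

**Lemma 3.5.** *Let $\gamma=1$, let $V$ be a $\Delta$-rotation, and put $h=r^{-1}\sum_i|d_i-\lambda_i|$. For every positive $y\ge h$ there are an orthogonal $Q$ and symmetric $E_0$ and $S$ such that $Q^TGQ=D+E_0+S$ and*

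$$
\|Q-I\|_F^2\le\frac{Cr\Delta^2}{y},\qquad\|E_0\|_F^2\le Cr\Delta^2y,\qquad\|S\|_*\le Cr\Delta^2\log r.
$$

*Proof.* Put $h_i=|d_i-\lambda_i|$ and $y_k=2^ky$ for $k\ge0$. Let $n_k$ count the ordered pairs $i\ne j$ with $|d_i-d_j|\le y_k$. Such a pair satisfies

$$
|i-j|\le|\lambda_i-\lambda_j|\le3\max\{h_i,h_j,y_k\}.
$$

At most $12rh$ pairs have $0<|i-j|\le3\max\{h_i,h_j\}$. At most $\min\{6ry_k,r^2\}$ pairs have $0<|i-j|\le3y_k$, and none do if $y_k<1/3$. Only $O(\log r)$ of the $y_k$ lie in $[1/3,r]$. Consequently

$$
n_k\le18ry_k,\qquad\sum_{k\ge1}\frac{n_k}{y_k}\le Cr\log r. \tag{4}
$$

Let $E_k$ retain the entries of $E$ with $|d_i-d_j|\le y_k$ and be zero elsewhere. Then $\|E_k\|_F^2\le\Delta^2n_k$, and $E_K=E$ for some $K$. For $k\ge1$, let $X_k$ have entries $(E_k-E_{k-1})_{ij}/(d_j-d_i)$, read as zero when the numerator vanishes. This matrix is skew-symmetric, and

$$
[X_k,D]=E_k-E_{k-1},\qquad\|X_k\|_F\le2\Delta\sqrt{n_k}/y_k.
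$$

With $F_t=(1-t)E_k+tE_{k-1}$, we therefore have

$$
\frac d{dt}\Big(e^{tX_k}(D+F_t)e^{-tX_k}\Big)=e^{tX_k}[X_k,F_t]e^{-tX_k}.
$$

Integrating over $[0,1]$ and using $\|AB\|_*\le\|A\|_F\|B\|_F$, we get

$$
\big\|e^{X_k}(D+E_{k-1})e^{-X_k}-(D+E_k)\big\|_*\le4\Delta^2n_k/y_k.
$$

Take $Q=e^{X_K}\cdots e^{X_1}$. Since the trace norm is orthogonally invariant, these errors add, and (4) bounds $\|S\|_*$. The other two bounds follow from (4) and $\|Q-I\|_F\le\sum_k\|X_k\|_F$. ∎

We can now prove averaged bounds for the variances and for the loading vectors.

**Theorem 3.6.** *For every $\Delta>0$, every $\Delta$-rotation and every $L\ge1$,*

$$
\frac1r\sum_{i=1}^r|d_i-\lambda_i|\le C\,\frac{\Delta^2\log r}{\gamma}, \tag{5}
$$

$$
\frac1r\sum_{|i-j|\ge L}(V_i^Tw_j)^2\le C\,\frac{\Delta^2\log r}{\gamma^2L}. \tag{6}
$$

*In particular, the mean of $\sin^2\angle(V_i,w_i)$ is at most $C\Delta^2\gamma^{-2}\log r$.*

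*Proof.* Let $\gamma=1$, and let $h$ be the left side of (5). If $h=0$, then $\|G\|_F=\|D\|_F$, so $E=0$ and both claims hold. Otherwise apply Lemma 3.5 with $y=h$. By Lemma 2.1(b),

$$
rh\le\sqrt r\,\|E_0\|_F+\|S\|_*\le Cr\big(\Delta\sqrt h+\Delta^2\log r\big).
$$

Solving for $h$ proves (5).

The left side of (6) is at most $1$, so (5) implies (6) when $L<h$. For $L\ge h$, apply Lemma 3.5 with $y=L$. Put $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_r)$ and $S'=S+D-\Lambda$. Then $Q^TGQ=\Lambda+E_0+S'$, and (5) gives $\|S'\|_*\le Cr\Delta^2\log r$.

For symmetric $A,B$ and $t\ge0$, Duhamel's formula bounds the norm of $e^{\mathrm itA}-e^{\mathrm itB}$ by that of $t(A-B)$, in both the Frobenius and the trace norm. This difference has operator norm at most $2$, so its squared Frobenius norm is also at most $2t\|A-B\|_*$. Hence, for $0\le t\le2/L$,

$$
\|e^{\mathrm itG}-e^{\mathrm it\Lambda}\|_F\le2\|Q-I\|_F+t\|E_0\|_F+\sqrt{2t\|S'\|_*}\le C\sqrt{\frac{r\Delta^2\log r}{L}}.
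$$

The $r\times r$ matrix with entries $W_{ij}=V_i^Tw_j$ is orthogonal, and $G=W\Lambda W^T$. Thus

$$
\|e^{\mathrm itG}-e^{\mathrm it\Lambda}\|_F^2=\sum_{i,j}W_{ij}^2\big(2-2\cos t(\lambda_i-\lambda_j)\big).
$$

When $|\lambda_i-\lambda_j|\ge L$, the last factor has mean at least $1$ over $t\in[0,2/L]$. Averaging over $t$ proves (6). ∎

### 3.3 Rotations far from all principal components

Mixing adjacent eigenvectors in the obvious way creates covariances of order $\gamma$. In this subsection we obtain such mixing with covariances of order $\gamma/\sqrt{\log r}$. We first construct the symbol of an infinite block Toeplitz matrix and then pass to a finite matrix.

For a $2\pi$-periodic function $a$ with values in the complex $2\times2$ matrices, put

$$
\hat a(l)=\frac1{2\pi}\int_{-\pi}^{\pi}a(t)e^{-\mathrm ilt}\,dt,\qquad\mathcal Da=-2\mathrm ia'+[N,a],\qquad N=\mathrm{Diag}(0,1).
$$

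The next lemma builds a sign change out of many small commutators, a device also used in the Solovay–Kitaev algorithm [6]. Each commutator is given its own time scale, so that their contributions to any one Fourier coefficient do not accumulate.

**Lemma 3.7.** *Let $J\ge1$ be an integer, let $L$ be a power of two, and put $K=2JL$. There is a smooth family of periodic unitary functions $U_s$, $0\le s\le1$, with real Fourier coefficients and $U_0=I$, such that the following hold for $A_s=U_s^*\mathcal DU_s$ and all $s$ and $l$.*

*(a) $\hat A_s(l)$ has zero diagonal and entries of modulus at most $C/\sqrt J$.*

*(b) $\|\hat U_1(l)\|\le3/\sqrt L$.*

*(c) Each of $a_s=U_s,\ \mathcal DU_s,\ A_s$ satisfies $\|\hat a_s(l)\|+\|\partial_s\hat a_s(l)\|\le B\langle l\rangle^{-4}$, where $B=C^K$.*

*Proof.* Fix a smooth $\varphi:\Re\to\mathbb C$, compactly supported in $(0,1)$, that runs once around the square $0\to1\to1+\mathrm i\to\mathrm i\to0$ and pauses at the corners. Choose $\alpha\in(0,\pi/2]$ with $\sin^2\alpha=\sin(\pi/(2J))$. Then $\alpha\le2/\sqrt J$.

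Divide $[0,\pi]$ into $L$ equal intervals, labelled by the signs $\sigma_k$ of Lemma 2.1(c). In each interval with $\sigma_k=-1$, place $J$ consecutive copies of $\alpha\varphi$ at the left end and $J$ time-reversed copies at the right end. There are at most $K$ copies in all. Rescale them in time to pairwise different lengths from $\{2^{-n}/L:1\le n\le K\}$. Their total length is less than $1/L$, so they fit without overlap. Let $z$ be their sum.

On $[0,\pi]$ define $H_s$ by

$$
H_s'=sH_s\,\Omega(z'),\qquad H_s(0)=I,\qquad\Omega(\zeta)=\begin{pmatrix}0&\zeta\\-\bar\zeta&0\end{pmatrix}.
$$

It takes values in $SU(2)$. Crossing a copy of $\alpha\varphi$, of whatever length, multiplies $H_s$ on the right by

$$
g_s=e^{s\alpha\Omega(1)}e^{s\alpha\Omega(\mathrm i)}e^{-s\alpha\Omega(1)}e^{-s\alpha\Omega(\mathrm i)}.
$$

Crossing a reversed copy multiplies it by $g_s^{-1}$. Hence $H_s=I$ near $0$ and near $\pi$, for every $s$. Define

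$$
U_s(t)=e^{-\mathrm itN/2}H_s(t)e^{\mathrm itN/2},\qquad U_s(-t)=\overline{U_s(t)}\qquad(0\le t\le\pi).
$$

This is a smooth periodic unitary function. Each of the three functions in (c) satisfies $a(-t)=\overline{a(t)}$, so $\hat a(l)=\pi^{-1}\mathrm{Re}\int_0^\pi a(t)e^{-\mathrm ilt}dt$, with the real part taken entrywise.

To prove (a), differentiate to find

$$
A_s(t)=-2\mathrm is\,e^{-\mathrm itN/2}\,\Omega(z'(t))\,e^{\mathrm itN/2}\qquad(0\le t\le\pi).
$$

Its diagonal vanishes, and its other entries are $-2\mathrm isz'(t)e^{\mathrm it/2}$ and the conjugate of this. Since $\varphi'$ is smooth, compactly supported and has integral zero, its Fourier transform at $\xi$ is at most $C\min\{|\xi|,|\xi|^{-1}\}$ in modulus. The copies have different dyadic lengths, so for every real $\xi$,

$$
\Big|\int_0^\pi z'(t)e^{-\mathrm i\xi t}dt\Big|\le C\alpha\sum_{n=1}^K\min\Big\{\frac{|\xi|}{2^nL},\frac{2^nL}{|\xi|}\Big\}\le C\alpha.
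$$

This proves (a).

For (b), note that $\Omega(1)$ and $\Omega(\mathrm i)$ anticommute and have square $-I$. Multiplying out gives

$$
\tfrac12\mathrm{Tr}\,g_1=1-2\sin^4\alpha=\cos(\pi/J).
$$

Thus $g_1$ has eigenvalues $e^{\pm\mathrm i\pi/J}$, and $g_1^J=-I$. Outside the copies, $U_1$ therefore equals $\sigma_kI$ on the $k$th interval. Lemma 2.1(c) now gives

$$
\|\hat U_1(l)\|\le\frac1\pi\Big(\frac\pi L\sqrt{2L}+\frac2L\Big)\le\frac3{\sqrt L}.
$$

For (c), the derivatives of $z$ of order at most five are bounded by $C(2^KL)^5\le C^K$. Also $\|H_s\|=1$, and variation of constants gives $\|\partial_sH_s\|\le\int_0^\pi|z'|\le CK$. Differentiating the equation for $H_s$ then bounds the first five $t$-derivatives of $U_s$ and $\partial_sU_s$ by $C^K$. Four integrations by parts prove (c). ∎

To obtain a finite matrix with exactly the required spectrum, we let $s$ decrease slowly to zero near both ends of the spectrum.

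**Theorem 3.8.** *Suppose that $\lambda_1,\dots,\lambda_r$ have equal gaps $\gamma$ and that $0<\Delta\le\gamma$. Then there is a $\Delta$-rotation with $\max_i|d_i-\lambda_i|\le C\gamma r^{-1/4}$ in which all but $C\sqrt r$ columns satisfy*

$$
\max_j\,(V_i^Tw_j)^2\le\frac{C\gamma^2}{\Delta^2\log r}. \tag{7}
$$

*Proof.* Let $\gamma=1$. We may assume that $\Delta^2\log r$ exceeds a large absolute constant, since otherwise the eigenvectors themselves satisfy the claim. In particular, $r$ is large.

Choose $J\le C/\Delta^2$ so that the bound in Lemma 3.7(a) is at most $\Delta/2$. Fix $c_0\in(0,1)$ so small that $K\le c_0\log r$ implies $B^3\le r^{1/4}$. Let $L$ be the largest power of two with $2JL\le c_0\log r$. Then $c\Delta^2\log r\le L\le\log r$.

Put $m=\lfloor r/2\rfloor$. If $r$ is odd, we leave one eigenvector unchanged. After a shift and a reordering, the other eigenvalues form the block diagonal matrix $\Lambda$ with blocks $2jI+N$, $1\le j\le m$. For a family $a_s$, define a $2m\times2m$ matrix by its $2\times2$ blocks,

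$$
T(a)_{jk}=\hat a_{s_k}(j-k),\qquad s_k=\min\Big\{1,\frac{k}{\sqrt r},\frac{m+1-k}{\sqrt r}\Big\}.
$$

The definition of $\mathcal D$ gives the exact identity $[\Lambda,T(a)]=T(\mathcal Da)$.

We measure errors in the norm $\|F\|_\circ=\max_{j,k}\langle j-k\rangle^3\|F_{jk}\|$, of the type studied by Jaffard [10]. For $q=3,4$ we have

$$
\sum_{l\in\mathbb Z}\langle j-l\rangle^{-q}\langle l-k\rangle^{-q}\le C\langle j-k\rangle^{-q}. \tag{8}
$$

Hence $\|FF'\|_\circ\le C\|F\|_\circ\|F'\|_\circ$. Bounding row and column sums also gives $\|F\|+\|[\Lambda,F]\|\le C\|F\|_\circ$.

We claim that, for $b=U$ and for $b=\mathcal DU$,

$$
\|T(U)^TT(b)-T(U^*b)\|_\circ\le CB^2/\sqrt r. \tag{9}
$$

The $(j,k)$ blocks of the two matrices are

$$
\sum_{l=1}^m\hat U_{s_j}(l-j)^T\hat b_{s_k}(l-k)\qquad\text{and}\qquad\sum_{l\in\mathbb Z}\hat U_{s_k}(l-j)^T\hat b_{s_k}(l-k).
$$

Since $|s_j-s_k|\le|j-k|/\sqrt r$, Lemma 3.7(c) and (8) show that replacing $s_j$ by $s_k$ costs at most $CB^2r^{-1/2}\langle j-k\rangle^{-3}$. For $l\notin[1,m]$ we have $l\ne k$ and $s_k\le|l-k|/\sqrt r$. As $b_0$ is constant, $\hat b_0(l-k)=0$, and so $\|\hat b_{s_k}(l-k)\|\le Br^{-1/2}\langle l-k\rangle^{-3}$. By (8), these extra terms obey the same bound. This proves (9).

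Put $Z=T(U)$. By (9),

$$
Z^TZ=I+F_1,\qquad Z^T[\Lambda,Z]=T(A)+F_2,\qquad\|F_1\|_\circ+\|F_2\|_\circ\le CB^2/\sqrt r.
$$

The binomial series shows that $R=(I+F_1)^{-1/2}$ satisfies $\|R-I\|_\circ\le CB^2/\sqrt r$. The matrix $Q=ZR$ is real and orthogonal, and

$$
Q^T\Lambda Q-\Lambda=Q^T[\Lambda,Q]=R\,(T(A)+F_2)\,R+R^{-1}[\Lambda,R-I].
$$

Since $\|T(A)\|\le CB$ and $B^3\le r^{1/4}$, we conclude that

$$
\|Q^T\Lambda Q-\Lambda-T(A)\|+\|Q-Z\|\le Cr^{-1/4}\le\min\{\Delta/2,\,L^{-1/2}\}.
$$

The last inequality holds for large $r$ because $\Delta\ge(\log r)^{-1/2}$ and $L\le\log r$.

By Lemma 3.7(a), the off-diagonal entries of $Q^T\Lambda Q$ are bounded by $\Delta$, and its diagonal is within $Cr^{-1/4}$ of that of $\Lambda$. Thus the columns of $Q$ are the coordinates of a $\Delta$-rotation in the eigenbasis. All but $C\sqrt r$ of them lie in blocks with $s_k=1$. By Lemma 3.7(b), their entries are at most $4/\sqrt L$ in modulus, which proves (7). ∎

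A column satisfying (7) has at least half of its squared norm outside any $c\Delta^2\gamma^{-2}\log r$ eigenvectors. The spread allowed by (6) is therefore attained. Since the feasible set grows with $\Delta$, Theorems 3.3, 3.6 and 3.8 prove the table in Section 1.

**Remark 3.9.** A positive penalty does not exclude these examples. Take $p=r$ and $\Sigma=G$, where $G$ comes from Theorem 3.3(b) or Theorem 3.8. Then $V=I$ is feasible, maximizes the variance and minimizes the penalty. For every $\rho>0$, the optimal solutions of (1) are thus exactly the signed permutation matrices, and they are as far from the eigenvectors as those theorems state. Conversely, the proofs of Theorems 3.3(a) and 3.6 use only $G$. They apply to every feasible $V$ whose Ritz values are distinct, with the Ritz values and vectors of $\Sigma$ on the range of $V$ in place of $\lambda_j$ and $w_j$.

## 4 Robinson's condition for sparse PCA

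In this section $V$ is any feasible point of (1), and its range need not be invariant under $\Sigma$.

We call $\dot V$ a *tangent direction* if $V^T\dot V$ is skew-symmetric, and we write $\dot G$ for the resulting derivative of $G$. The equations $V_i^TV_j=\delta_{ij}$, $i\le j$, always have independent gradients. Robinson's condition therefore says that along some tangent direction, every $|G_{ij}|$ with $i\ne j$ and $|G_{ij}|=\Delta$ has negative derivative. Lu and Zhang verify it at certain points [13, Proposition 4.2] and ask whether it holds at all of them [13, Section 6].

The answer depends on $\nu=\nu_1+\nu_2$, where

$$
m_i=\min\{i,\,p-i,\,r,\,p-r\},\qquad\nu_1=\max_{i<p}\frac{m_i}{\lambda_i-\lambda_{i+1}},\qquad\nu_2=\max_{i\le p}\sum_{0<|j-i|<r}\frac1{|\lambda_i-\lambda_j|}.
$$

Let $\mathcal I$ be the set of $i$ for which $w_i$ lies in the range of $V$. For $i\in\mathcal I$, the vector $u^i=V^Tw_i$ is a unit eigenvector of $G$. Our first lemma describes all linear relations among the constraint gradients.

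**Lemma 4.1.** *A symmetric matrix $Y$ satisfies $Y\bullet\dot G=0$ for all tangent directions if and only if $Y=\sum_{i\in\mathcal I}c_iu^i(u^i)^T$ for some real $c_i$.*

*Proof.* We have $Y\bullet\dot G=2(\Sigma VY)\bullet\dot V$. This vanishes for all tangent directions exactly when $\Sigma VY=VM$ for some symmetric $M$. In that case $M=GY$, so $GY=YG$ and $\Sigma VY=VGY$. Diagonalize $G$ and $Y$ together. A common unit eigenvector $u$ with $Yu\ne0$ satisfies $\Sigma Vu=VGu$, and hence $Vu=\pm w_i$ for some $i$. This gives the stated form. For the converse, take $M=\sum_ic_i\lambda_iu^i(u^i)^T$. ∎

The second lemma shows that different vectors $u^i$ are concentrated on disjoint sets.

**Lemma 4.2.** *Suppose that $\Delta<1/(18\nu)$ and $i\in\mathcal I$. Put $y_i=\frac12\min_{j\ne i}|\lambda_i-\lambda_j|$ and $S_i=\{j:|d_j-\lambda_i|<y_i\}$. Then $\sum_{j\notin S_i}(u^i_j)^2<1/2$.*

*Proof.* Let $\mu_j=\lambda_j(G)$ and $q=p-r$, so that $\lambda_j\ge\mu_j\ge\lambda_{j+q}$ by Lemma 2.1(a). Take $z=\lambda_i+\mathrm iy$ with $y\ge y_i$. By interlacing, the indices with $j>i$ or $j+q<i$ together contribute at most $\nu_2$ to $\sum_j|\mu_j-z|^{-1}$.

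There are $\min\{i,r,q+1,p-i+1\}$ other indices. Choose $k\in\{i-1,i\}$ with $2y_i=\lambda_k-\lambda_{k+1}$. The number of these indices is at most $m_k+1$, so they contribute at most $2\nu_1+2\nu_2$. Hence

$$
\|(G-zI)^{-1}\|_*\le3\nu<\frac1{6\Delta}. \tag{10}
$$

Put $R=(D-zI)^{-1}$ and $s(y)=\|R\|_*$. The moduli of the entries of $(RE)^nR$ sum to at most $s(\Delta s)^n$, and this also bounds its trace norm. If $\Delta s(y)=1/3$, the Neumann series would give

$$
\|(G-zI)^{-1}\|_*\ge s-s\sum_{n\ge1}3^{-n}=\frac1{6\Delta},
$$

contrary to (10). Since $s$ is continuous and tends to zero at infinity, it follows that $\Delta s(y_i)<1/3$.

Now take $y=y_i$ and $u=u^i$. The equation $(D-\lambda_iI)u=-Eu$ gives $u=-\mathrm iyRu-REu$. Thus $\|u\|_1\le y\|R\|_F+\Delta s\|u\|_1$, and so $\|u\|_1\le\frac32y\|R\|_F$. Therefore

$$
\|R(D-\lambda_iI)u\|=\|REu\|\le\Delta\|u\|_1\|R\|_F\le\tfrac32\Delta y\|R\|_F^2\le\tfrac32\Delta s<\tfrac12.
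$$

For $j\notin S_i$ we have $|R_{jj}(d_j-\lambda_i)|\ge1/\sqrt2$, and the claim follows. ∎

We can now locate the first failure of Robinson's condition.

**Theorem 4.3.**

*(a) If $\Delta<1/(18\nu)$, then at every feasible point of (1) the gradients of $V_i^TV_j$ $(i\le j)$ and $V_i^T\Sigma V_j$ $(i<j)$ are linearly independent. In particular, Robinson's condition holds at every feasible point.*

*(b) For some $\Delta\in(0,4/\nu]$, Robinson's condition fails at a feasible point of (1).*

*Proof.* For (a), a linear dependence would give, by Lemma 4.1, a nonzero $Y=\sum_{i\in\mathcal I}c_iu^i(u^i)^T$ with zero diagonal. The sets $S_i$ are disjoint, so Lemma 4.2 leads to the contradiction

$$
0=\sum_{k\in\mathcal I}\Big|\sum_{j\in S_k}Y_{jj}\Big|\ge\sum_{i\in\mathcal I}|c_i|\Big(\sum_{j\in S_i}(u^i_j)^2-\sum_{j\notin S_i}(u^i_j)^2\Big)>0.
$$

For (b), suppose first that $\nu_1>\nu_2$. Let $i$ attain $\nu_1$, and put $m=m_i$, $g=\lambda_i-\lambda_{i+1}$ and $x=(\lambda_i+\lambda_{i+1})/2$. Since $1/g\le\nu_2$, we have $m\ge2$. For $1\le t\le m-2$, choose a unit vector of variance $x$ in the span of $w_{i-t}$ and $w_{i+1+t}$. Together with $w_i$ and $w_{i+1}$, these vectors span a space of dimension $m$.

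Let $a,b\in\Re^m$ be the normalized indicator vectors of complementary sets of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Choose an orthonormal basis of that space in which $w_i$ and $w_{i+1}$ have coordinates $(a+b)/\sqrt2$ and $(a-b)/\sqrt2$. Complete it to $V$ with $r-m$ of the $p-2m+2$ unused eigenvectors, which is possible because $m\le p-r$.

Outside the first block, $G$ is diagonal. On that block it equals $xI+gY/2$, where

$$
Y=ab^T+ba^T=u^i(u^i)^T-u^{i+1}(u^{i+1})^T.
$$

Thus $V$ is feasible for

$$
\Delta=\frac g{2\sqrt{\lfloor m/2\rfloor\lceil m/2\rceil}}\le\frac{2g}m\le\frac4\nu.
$$

The matrix $Y$, extended by zeros, is nonzero, entrywise nonnegative, and supported on off-diagonal entries with $G_{jk}=\Delta$. By Lemma 4.1, no tangent direction decreases all of these entries.

Suppose next that $\nu_2\ge\nu_1$. One side of the sum attaining $\nu_2$ is at least $\nu/4$. Hence there are $r$ consecutive eigenvalues for which the quantity (2) satisfies $\kappa\ge\nu/4$. Let $\mathcal O$ be the compact manifold of symmetric $r\times r$ matrices with these eigenvalues, and put $\phi(G)=\max_{j\ne k}|G_{jk}|$. Follow the path of Lemma 3.2 and return along its conjugate by the transposition. This joins two different diagonal matrices within $\{\phi\le1/\kappa\}$.

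We finish with a mountain pass argument. Each $G\in\mathcal O$ equals $V^T\Sigma V$ for some $V$ with orthonormal columns and $\Sigma V=VG$. At such a point $\dot G=[G,X]$, where $X=V^T\dot V$. Assume that Robinson's condition holds at all feasible points for all $\Delta\in(0,1/\kappa]$. Taking $\Delta=\phi(G)$, we find for each $G$ with $0<\phi(G)\le1/\kappa$ a skew-symmetric $X$ such that every maximal off-diagonal $|G_{jk}|$ has negative derivative along $[G,X]$. The same $X$ works in a neighborhood of $G$.

For any $\eta\in(0,1/\kappa)$, a partition of unity now gives a smooth vector field on $\mathcal O$ that vanishes at the diagonal matrices and decreases $\phi$ at a uniform rate on $\{\eta\le\phi\le1/\kappa\}$. Its flow carries our path into $\{\phi\le\eta\}$ and fixes the endpoints. As $\eta\downarrow0$, these compact sets shrink to the finite set of diagonal matrices in $\mathcal O$. For small $\eta$ they cannot contain a path between two such matrices, which is a contradiction. ∎

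If all $p$ eigenvalues have equal gaps $\gamma$, the first failure therefore occurs at a tolerance of order

$$
\frac{\gamma}{\min\{r,\,p-r\}+\log r}.
$$

Part (a) also covers unequal tolerances $\Delta_{ij}<1/(18\nu)$, with a zero tolerance read as an equality constraint. For such tolerances, the regularity hypothesis of [13, Theorem 3.3] is automatic. Every accumulation point of the augmented Lagrangian method in that theorem is then a first-order stationary point, for any penalty $\rho$.

## 5 Concluding remarks

We have shown that the correlation tolerance in (1) has two critical values. The first is $1/(\kappa+O(1/\gamma))$ for every simple spectrum, and it governs the worst loading vector. The second is of order $\gamma/\sqrt{\log r}$ for equal gaps, and it governs a typical one. Above it, orthogonality, maximal total variance, nearly correct individual variances and covariances that are $o(\gamma)$ together do not identify the principal components. We have also given a condition on the spectrum, sharp within an absolute factor, under which Robinson's condition holds on the whole feasible set.

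Several points remain open. Theorem 3.6 holds for all simple spectra and all tolerances, but we have matched it only for equal gaps and $\Delta\le\gamma$. We do not know which function of a general spectrum gives the second threshold. The two bounds in Theorem 4.3 differ by a factor of $72$, which we have not tried to reduce. Finally, the same questions can be asked when the tolerance bounds correlation coefficients instead of covariances.
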